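# EXACT CONTROL OF ANALYTIC DELAY SYSTEMS WITH COMMENSURATE LAGS AND DENSE ATTAINABLE SUBSPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study autonomous real analytic control systems with commensurate lags in the state and a prescribed final function. Suppose that the attainable subspace of the linearization at an equilibrium is dense. We prove that every small initial function can then be steered *exactly* to the equilibrium, in a fixed time and with a control bounded linearly by the initial function. The subspace need not be closed, and no structure is imposed on the nonlinear terms. Conversely, if the subspace is not dense for any horizon, some system of degree at most two with the same linearization is not locally null controllable. Analyticity cannot be replaced by any finite order of differentiability. The proof rests on a theorem of Lyusternik type. It holds along analytic processes on long intervals, under a rank condition at the longest lag and in the absence of abnormal multipliers near both ends. For such processes it also yields a nondegenerate local maximum principle.

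**Introduction.** We consider hereditary differential systems

$$\dot x(t)=f\big(x(t),x(t-1),\dots,x(t-d),u(t)\big),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^r, \tag{1}$$

where $d\ge1$ and $f$ is real analytic. The state at time $t$ is the function $x_t(s)=x(t+s)$, $s\in[-d,0]$. Two questions arise when the whole final state is prescribed.

(Q1) When does the linearized system guarantee that (1) can be steered exactly to the target?

(Q2) When does an optimal process satisfy a nondegenerate maximum principle?

For ordinary differential systems, the linear test of Lee–Markus [14] answers (Q1) and Lyusternik's theorem answers (Q2). The same arguments apply to (1) if the attainable subspace $\mathcal A$ of the linearization is the whole Sobolev space $W^{1,p}$. This, however, forces $r\ge n$ [2], [8, Prop. 4.3]. With fewer controls, the best possible case is that $\mathcal A$ is dense and not closed. Colonius–Hinrichsen had to exclude exactly this case from their maximum principle [8, Thm. 1.1(c)], and they single it out as the difficult one [8, § 4]. Later methods based on regular reachability [6] or finite codimension [15] do not cover it either.

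Our main result (Theorem 4.1) says that density is precisely the right condition for (Q1) at an equilibrium:

*All analytic systems (1) with $f(0)=0$ and a given linear part are locally exactly null controllable in function space if and only if the attainable subspace of that linear part is dense for some horizon.*

There are two obstacles. A right inverse of the linearized operator loses derivatives. Moreover, the usual remedy, the Nash–Moser theorem, needs right inverses at all nearby points, and these need not exist: the equilibrium may be a limit of equilibria with uncontrollable linearization (Example 4.1). We therefore first move a small distance into general position. There we treat low frequencies with the inverse at the reference process and high frequencies by algebraic elimination. The two frequency ranges overlap because one fixed denominator controls the remainder of the elimination to all orders.

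In § 1 we construct a right inverse for the linearized system, and in § 2 we prove the result on denominators. Section 3 contains the theorem of Lyusternik type. It is applied to (Q1) in § 4 and, for analytic optimal processes, to (Q2) in § 5. Related work is discussed in the respective sections.

**Notation and terminology.** The map $f$ is analytic on $D^{d+1}\times\Omega$, where $D\subset\mathbb R^n$ and $\Omega\subset\mathbb R^r$ are open and connected. A *pair* $z=(x,u)$ on $I=[t_0,t_1]$ consists of functions $x:[t_0-d,t_1]\to D$ and $u:I\to\Omega$. Its *defect* $P(z)$ is the left side of (1) minus the right side, extended by zero outside $I$. A *process* is a pair with zero defect. The derivative of $P$ at $z$ acts on $v=(y,w)$ by

$$(L_zv)(t)=\dot y(t)-\sum_{j=0}^dA_j(t)y(t-j)-B(t)w(t),$$

where $A_j$ and $B$ are the partial derivatives of $f$ along $z$. The $C^s$ norm is $\|\cdot\|_s$, "smooth" means $C^\infty$, and $*$ denotes transposition.

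Let $Y^s(I)$ be the space of $C^s$ functions $\mathbb R\to\mathbb R^n$ supported in $I$. Let $V^s(I)$ be the space of $C^s$ functions $(y,w)$ on $\mathbb R$ with

$$\operatorname{supp}y\subset[t_0,t_1-d],\qquad \operatorname{supp}w\subset I.$$

We omit $s$ when $s=\infty$. Adding an element of $V^s(I)$ to a pair changes neither its initial nor its final function.

## 1. The linearized system

Fix an analytic process $z^0$ on $I$ and write $L=L_{z^0}$. An *abnormal multiplier* on an interval $J=[t',t'']\subset I$ is a nonzero continuous linear functional on $Y(J)$ which vanishes on $LV(J)$. Equivalently, it is a nonzero distribution $\psi$ on $(t',t'')$, extendible to $\mathbb R$, with

$$-\dot\psi(t)=\sum_jA_j(t+j)^*\psi(t+j)\ \text{ on }(t',t''-d),\qquad B^*\psi=0\ \text{ on }(t',t''). \tag{1.1}$$

In §§ 1–3 we use the following hypotheses.

(H1) $\operatorname{rank}[A_d(t),B(t)]=n$ for all $t\in I$.

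(H2) There is no abnormal multiplier on $I_-=[t_0,a]$ and none on $I_+=[b,t_1]$. Here $a<b$, and both intervals are longer than $d+1$.

Hypothesis (H1) allows a defect $g$ to be moved into the past. Using the generalized inverse, define $v=(y,w)$ by

$$\big(y(t-d),w(t)\big)=-[A_d(t),B(t)]^+g(t). \tag{1.2}$$

Then $(g-Lv)(t)$ is a linear combination of $g(t+1),\dots,g(t+d)$ and $\dot g(t+d)$.

**LEMMA 1.1.** *Assume (H1), and let $t_0+d<a'<a$. There is a continuous linear map $K:Y(I)\to V(I)$ such that $g-LKg$ is supported in $[t_0,a']$.*

*If $g$ vanishes near all points $\tau+k$ with integer $k\ge0$, and $Kg=(y,w)$, then $w$ vanishes near these points and $y$ vanishes near the points $\tau+k$, $k\ge-d$.*

*Proof.* Take a smooth $\chi$ equal to $0$ for $t\le t_0+d$ and to $1$ for $t\ge a'$. Apply (1.2) to $\chi g$, replace $g$ by $g-Lv$, and repeat. A step changes an upper bound $c$ of the support into $\max(a',c-1)$, so a fixed number of steps suffices. Each step respects the stated vanishing. □

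Now consider variations supported near the translates of one point. Put $y_k(t)=y(t+k)$ and $w_k(t)=w(t+k)$. For $N\ge d$, the operator $L$ gives rise to the matrix of ordinary differential operators

$$(L_Nv)_k=\dot y_k-\sum_jA_j(t+k)y_{k-j}-B(t+k)w_k,\qquad 0\le k\le N. \tag{1.3}$$

Its unknowns are $y_0,\dots,y_{N-d}$ and $w_0,\dots,w_N$. All other $y_k$ are zero.

**LEMMA 1.2.** *Assume (H2). Let $\tau\in(t_0,t_0+1]$, and let $N$ be the largest integer with $\tau+N<a$. For every $q$, the map from the $(q+1)$-jet of $v$ at $\tau$ to the $q$-jet of $L_Nv$ is onto.*

*Proof.* For $(y,w)\in V(I_-)$, the function $y$ is flat at $\tau+k$ unless $0\le k\le N-d$. If the map were not onto, a nonzero combination of derivatives at $\tau,\dots,\tau+N$ would therefore annihilate $LV(I_-)$. □

We recall two known facts.

(F1) Let $\mathbb F$ be a differential field and $\Lambda$ a matrix over the ring $\mathbb F[\partial]$ of differential operators. Then either $Q\Lambda=0$ for some nonzero row $Q$ over $\mathbb F[\partial]$, or the cokernel of $\Lambda$, a right $\mathbb F[\partial]$-module, has finite dimension over $\mathbb F$. This follows from the diagonal normal form [13, Chap. 3].

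(F2) A nonzero scalar differential operator with analytic coefficients has a finite-dimensional cokernel on the germs of smooth functions at any point. Indeed, by Malgrange [16, §§ 1 and 7], it has finite index on formal power series, and every formal solution of an equation with smooth right side is the Taylor series of a smooth solution.

**PROPOSITION 1.3.** *Under (H1) and (H2), $L:V(I)\to Y(I)$ has a continuous linear right inverse $G$.*

*Proof.* Take $\tau,N$ as in Lemma 1.2 and apply (F1) over the field of meromorphic germs at $\tau$. Suppose that $QL_N=0$ with $Q\ne0$. After left multiplication by a power of $t-\tau$, the coefficients of $Q$ are analytic and not all zero at $\tau$. This contradicts Lemma 1.2.

Hence for each unit column $e$ there are a scalar operator $\pi\ne0$ and a column $h$ of operators with $L_Nh=e\pi$. Right multiplication by a power of $t-\tau$ makes their coefficients analytic.

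Let $J$ be a small compact interval about $\tau$ in which $\pi$ has no singular point except possibly $\tau$. On smooth functions supported in $J$, the operator $\pi$ is injective. Its range has finite codimension: solve near $\tau$ by (F2), continue the solution, and impose zero Cauchy data at both ends of $J$. By the open mapping theorem, $\pi$ has a continuous right inverse modulo an operator of finite rank. A partition of unity now inverts $L$, modulo finite rank, on defects supported in any fixed compact subset of $(t_0,a)$.

General defects reduce to this case. First apply Lemma 1.1. Then solve $\dot y=A_0y+g$, $y(t_0)=0$, and subtract $L(\chi y,0)$, where $\chi=1$ for $t\le t_0+\frac14$ and $\chi=0$ for $t\ge t_0+\frac12$. We obtain continuous operators $G_0,F$ with $LG_0=\mathrm{Id}-F$ and $F$ of finite rank.

The range of $L$ contains $\operatorname{Ker}F$ and is therefore closed. A functional annihilating it vanishes on $Y(I_-)$ by (H2), and then on $Y(I)$ by Lemma 1.1. So $L$ is onto. Put $G=G_0+G_1F$, where $G_1$ is a right inverse of $L$ on the finite-dimensional space $\operatorname{Im}F$. □

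By continuity there are integers $c_s\ge1$ with

$$\|Gg\|_s\le C_s\|g\|_{c_s}. \tag{1.4}$$

Thus $G$ extends to a bounded map $Y^{c_s}(I)\to V^s(I)$.

## 2. An algebraic property of the method of steps

We now study (1.3) along all processes at once. Introduce the independent *coordinates*

$$x_k^{(j)}\quad(-d\le k<0,\ j\ge0),\qquad x_k\quad(k\ge0),\qquad u_k^{(j)}\quad(k,j\ge0).$$

We call $k$ the *index*. The undifferentiated coordinates range over $D$ or $\Omega$, the others over $\mathbb R^n$ or $\mathbb R^r$. Let $\mathcal O$ be the ring of analytic functions of finitely many coordinates. It is an integral domain, and we denote its field of fractions by $\mathbb K$.

Let $\partial$ be the derivation which raises the superscript $j$ and satisfies

$$\partial x_k=f(x_k,\dots,x_{k-d},u_k),\qquad k\ge0.$$

Let $\sigma$ be the substitution $\partial^jx_k\mapsto\partial^jx_{k+1}$, $u_k^{(j)}\mapsto u_{k+1}^{(j)}$. Then $\sigma$ commutes with $\partial$, and $\partial$ does not raise indices. For fixed $c\in\mathcal O$, the smallest index occurring in $\sigma^jc$ tends to infinity with $j$.

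The map $\sigma$ is injective. Indeed, near a point where (H1) holds, the equation $\dot x_0=f(x_0,\dots,x_{-d},u_0)$ can be solved for $(x_{-d},u_0)$. So the jets of $x_{-d+1},\dots,x_0$ can be prescribed freely in an open set, and $\sigma c=0$ forces $c$ to vanish on an open set. Hence $\sigma$ extends to $\mathbb K$.

Regard $A_j,B$ as functions of $(x_0,\dots,x_{-d},u_0)$. Replacing $A_j(t+k),B(t+k)$ by $\sigma^kA_j,\sigma^kB$ turns $L_N$ into a matrix over $\mathcal O[\partial]$. Let $e_k$ be the block column with the $n\times n$ identity in place $k$ and zeros elsewhere. Products below are compositions of operators.

**PROPOSITION 2.1.** *Suppose that some process satisfies (H1) and (H2). Then there are integers $N\ge d$, $0=j_1<j_2$ and $N_1\ge j_2+N$, and nonzero $\Theta_1,\Theta_2\in\mathcal O$ depending on disjoint sets of coordinates, with the following property.*

*For $\iota\in\{1,2\}$, $j_\iota\le k\le j_\iota+N$, every $i\ge0$ and all sufficiently large $q$,*

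$$e_k\,\partial^i\,\Theta_\iota^q=Z\,\Theta_\iota^{q-1}+L_{N_1}H, \tag{2.1}$$

*where $Z$ is a matrix over $\mathcal O$ and $H$ is a matrix over $\mathcal O[\partial]$. Only coordinates of index at most $N_1$ occur.*

The point is that $Z$ has order zero and that only one power of $\Theta_\iota$ is lost, however large $i$ is.

*Proof.* *Step 1: stabilization.* Let $\mathcal M_N$ be the cokernel of $L_N$ over $\mathbb K[\partial]$. For $N$ as in Lemma 1.2, the matrices of the jet maps have entries in $\mathcal O$ and have full row rank at one point. Thus they have full row rank over $\mathbb K$. By (F1), $\mathcal M_N$ has finite dimension over $\mathbb K$.

Appending a zero block defines a map $\mathcal M_N\to\mathcal M_{N+1}$. It is onto, because the last block row of $L_{N+1}$ is the matrix $-\sigma^{N+1}[A_d,B]$ of rank $n$. So the dimensions do not increase, and these maps are bijective for all large $N$. Call the common module $\mathcal M$ and write $\equiv$ for equality in it.

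The block column of (1.3) belonging to $y_k$ gives

$$e_k\partial\equiv\sum_{j=0}^de_{k+j}\,\sigma^{k+j}A_j .$$

Also $c\,\partial=\partial\,c-c'$ for $c\in\mathcal O$, where $c'$ is the derivative of $c$. By induction,

$$e_k\partial^i\equiv\text{a finite sum }\sum_{k'}e_{k'}c_{k'}\ \text{ with matrices }c_{k'}\text{ over }\mathcal O. \tag{2.2}$$

Hence the columns of the $e_k$ span $\mathcal M$ over $\mathbb K$. Fix $N$ so large that $\mathcal M_N=\mathcal M$ and that a basis $\mathbf e$, possibly empty, can be selected from the columns of $e_0,\dots,e_{N-1}$.

*Step 2: denominators obtained by differentiation.* There are identities

$$\mathbf e\,\partial=\mathbf eU+L_N\bar H,\qquad e_k=\mathbf eX_{k,0}+L_NH_{k,0}\quad(0\le k\le N), \tag{2.3}$$

with $U$ and $X_{k,0}$ over $\mathbb K$. Let $\Delta\in\mathcal O\setminus\{0\}$ be a common denominator of all coefficients in (2.3). Repeated right multiplication by $\partial$ gives

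$$e_k\partial^i=\mathbf eX_{k,i}+L_NH_{k,i}, \tag{2.4}$$

where

$$X_{k,i+1}=UX_{k,i}-X_{k,i}',\qquad H_{k,i+1}=H_{k,i}\partial+\bar HX_{k,i}.$$

All coefficients in (2.4) lie in $\mathcal O[1/\Delta]$. The indices occurring in them are bounded independently of $i$.

*Step 3: denominators obtained by shifting.* Apply $\sigma^j$ to the identity for $e_N$ in (2.3) and move all blocks by $j$ places. This expresses $e_{N+j}$ in $\mathcal M$ through $e_j,\dots,e_{N+j-1}$, with denominator $\sigma^j\Delta$. By induction on $j$, the coefficients of $e_0,\dots,e_{N+j}$ in the basis $\mathbf e$ have the common denominator

$$\Delta\cdot\sigma\Delta\cdots\sigma^j\Delta .$$

By (2.2) and uniqueness of the coefficients, each $X_{k,i}$ has a denominator of this form, with $j$ depending on $i$.

*Step 4: comparison.* Choose $j_0$ such that $\sigma^j\Delta$ and $\Delta$ have no coordinate in common for $j>j_0$. Put

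$$\Theta_1=\Delta\cdot\sigma\Delta\cdots\sigma^{j_0}\Delta .$$

Let $c$ be an entry of $\Theta_1X_{k,i}$. By Step 2, $c$ has a power of $\Delta$ as a denominator. By Step 3, it also has a denominator $\Xi\ne0$ which shares no coordinate with $\Delta$. In a complex neighborhood of any real point, $c$ is therefore holomorphic outside $\{\Delta=0\}\cap\{\Xi=0\}$. This set has codimension at least two, so Riemann's second extension theorem gives $c\in\mathcal O$.

Multiply (2.4) on the right by $\Theta_1^q$. Since $\Delta$ divides $\Theta_1$, the operator $H_{k,i}\Theta_1^q$ has coefficients in $\mathcal O$ for large $q$. This proves (2.1) for $\iota=1$, with $Z=\mathbf e\,\Theta_1X_{k,i}$.

Finally choose $j_2>0$ so large that $\Theta_2=\sigma^{j_2}\Theta_1$ shares no coordinate with $\Theta_1$. Shift the identities by $j_2$, and take $N_1\ge j_2+N$ above all indices that occur. □

For a pair $z$ and $c\in\mathcal O$, let $c[z](\tau)$ be the value obtained by substituting $x^{(j)}(\tau+k)$ and $u^{(j)}(\tau+k)$ for the coordinates. The chain rule gives

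$$\frac{d}{d\tau}c[z]=c'[z]+\sum_{k\ge0}D_{x_k}c\,[z]\;P(z)(\tau+k). \tag{2.5}$$

Thus (2.1) remains true along an arbitrary pair, up to terms which contain $P(z)$ or one of its derivatives as a factor.

*Remark 2.1.* Solving underdetermined linear equations by differential operators is an idea of Gromov [12, § 2.3.8]; see [10] for its use in control. Bounding a denominator by comparison with its shifts goes back to Abramov [1]. A related argument removes singularities of compatible differential and difference equations in Schäfke–Singer [21].

## 3. A theorem of Lyusternik type

Put $T_f=N_1+d+4$. This number depends only on the system.

**THEOREM 3.1.** *Let $z^0$ be an analytic process on $I$ satisfying (H1) and (H2) with $b-a\ge T_f$. There are an integer $s_0$ and constants $\delta,C>0$ with the following property. If a pair $z$ of class $C^{s_0+1}$ satisfies*

$$\varepsilon:=\|z-z^0\|_{s_0+1}\le\delta,\qquad P(z)\in Y^{s_0}(I),$$

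*then there is $v\in V^1(I)$ such that $z+v$ is a process and*

$$\|v\|_1\le C\big(\|P(z)\|_{s_0}+\varepsilon^2\big).$$

The proof needs four lemmas. We may assume $\varepsilon>0$. Constants $C$ may depend on the integers chosen along the way, but not on $z$, on $\varepsilon$, or on the frequencies $\lambda,\mu$ introduced below. The number $\varepsilon$ is always taken sufficiently small.

Put $I_0=[a+d+1,a+d+3]$. For $\tau\in I_0$, all points $\tau+k$ with $-d\le k\le N_1$ lie in $(a,b)$. Let $\xi$ be a finite nonempty list of coordinates of index at most $N_1$ which includes those occurring in $\Theta_1,\Theta_2$.

**LEMMA 3.2.** *For every $\tau\in I_0$, the linear map $v\mapsto\xi[v](\tau)$, restricted to $\operatorname{Ker}L\subset V(I)$, is onto.*

*Proof.* Let $\ell(v)$ be a linear combination of the components of $\xi[v](\tau)$ which vanishes on $\operatorname{Ker}L$. Put $\psi=\ell\circ G$, so that $\ell=\psi\circ L$. Since $\ell$ vanishes on $V(I_\pm)$, hypothesis (H2) gives $\psi=0$ on $Y(I_\pm)$.

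Prescribe any value of $\xi$, and let $k_1$ be the largest integer with $\tau+k_1\le b$. Choose polynomials $y_{-d},\dots,y_{-1}$ and $w_0,\dots,w_{k_1}$ with the prescribed derivatives at $\tau$. Solve the linearized equation successively for $y_0,\dots,y_{k_1}$, with the prescribed values at $\tau$. After cutting off near $\tau$, we obtain $v\in V(I)$ with the prescribed $\xi[v](\tau)$.

Moreover $Lv=g+g_+$, where $g_+\in Y(I_+)$ and $g$ vanishes near all $\tau+k$, $k\ge0$. Lemma 1.1 yields

$$\ell(v)=\psi(g)=\psi(LKg)=\ell(Kg)=0.$$

So the linear combination is trivial. □

**LEMMA 3.3.** *There is an integer $\nu\ge1$ with the following property. For all integers $s,M$ one can choose $s_0,\delta,C$ such that every $z$ as in Theorem 3.1 admits $z_*\in z+V^s(I)$ with*

$$\|z_*-z\|_s\le C\big(\|P(z)\|_{s_0}+\varepsilon^2\big),\qquad \|P(z_*)\|_s\le C\varepsilon^M,$$

$$\max_{\iota}|\Theta_\iota[z_*](\tau)|\ge2\varepsilon^\nu\quad\text{for all }\tau\in I_0.$$

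*Proof.* By Lemma 3.2 and compactness, there are $v_1,\dots,v_\omega\in\operatorname{Ker}L$ such that

$$\Lambda_\tau:\theta\mapsto\sum_i\theta_i\,\xi[v_i](\tau)$$

is onto for every $\tau\in I_0$. Put $\mathcal N(z)=z-GP(z)$ and

$$z_\theta=\mathcal N^M\Big(z+\sum_i\theta_iv_i\Big),\qquad\theta\in\mathbb R^\omega,\quad|\theta|\le\varepsilon^2.$$

We have

$$P(\mathcal Nz)=\int_0^1\big(L-L_{z-tGP(z)}\big)GP(z)\,dt,\qquad D\mathcal N(z)v=v-GL_zv.$$

By (1.4), each application of $\mathcal N$ costs finitely many derivatives and gains a factor $O(\varepsilon)$ in the defect. For large $s_0$, every $z_\theta$ therefore satisfies the first two estimates. Since $Lv_i=0$, we also get $\partial z_\theta/\partial\theta_i=v_i+O(\varepsilon)$ in any preassigned $C^s$ norm.

It remains to choose $\theta$. The map $\Phi_\tau(\theta)=\xi[z_\theta](\tau)$ is uniformly Lipschitz in $\tau$, and $D\Phi_\tau=\Lambda_\tau+O(\varepsilon)$. Together with the orthogonal projection onto $\operatorname{Ker}\Lambda_\tau$, it forms a uniformly bi-Lipschitz map of the ball $|\theta|\le\varepsilon^2$. Hence

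$$\operatorname{meas}\Phi_\tau^{-1}(E)\le C\operatorname{meas}E$$

for Borel sets $E$. All values of $\Phi_\tau$ lie in a fixed compact neighborhood $\mathcal Q$ of $\xi[z^0](I_0)$.

The analytic set $\Sigma=\{\Theta_1=\Theta_2=0\}$ has codimension at least two, because the two functions depend on disjoint coordinates. If it is empty, we are done. Otherwise it is the image, under a proper analytic map, of a manifold of the same dimension [4, Thm. 0.1]. So the points of $\mathcal Q$ within distance $2\rho$ of $\Sigma$ have measure $O(\rho^2)$.

Using a net of $O(1/\rho)$ points in $I_0$, we conclude that

$$\operatorname{meas}\{\theta:\operatorname{dist}(\Phi_\tau(\theta),\Sigma)<\rho\text{ for some }\tau\in I_0\}\le C\rho .$$

For $\rho=\varepsilon^{2\omega+1}$ this is less than the measure of the ball. Choose $\theta$ outside this set and put $z_*=z_\theta$.

By Łojasiewicz's inequality [4, § 6], there are $c>0$ and an integer $\nu_0\ge1$ with $\max_\iota|\Theta_\iota|\ge c\operatorname{dist}(\cdot,\Sigma)^{\nu_0}$ on $\mathcal Q$. Take $\nu=\nu_0(2\omega+1)+1$. This number does not depend on $s$ or $M$. □

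By a *local operator* we mean a finite sum of maps $\gamma\mapsto(c\gamma^{(i)})(\cdot-k)$, $k\in\mathbb Z$. Here each matrix $c(t)$ is a fixed smooth function of finitely many derivatives of $z$ at points of $t+\mathbb Z$.

**LEMMA 3.4.** *Let $l\ge1$, and let $J\subset I$ be a compact interval of length at most $\frac12$. Choose an integer $k_0$ with $J-k_0\subset I_0$, and put $\vartheta_\iota(t)=\Theta_\iota[z](t-k_0)$. For every sufficiently large $q$ there are local operators $\mathcal H,\mathcal Z_1,\mathcal Z_2,\mathcal E$ such that*

$$\big((\vartheta_1^q+\vartheta_2^q)\gamma\big)^{(l)}=L_z\mathcal H\gamma+\sum_{\iota=1}^2\mathcal Z_\iota(\vartheta_\iota^{q-1}\gamma)+\mathcal E\gamma \tag{3.1}$$

*for all sufficiently differentiable $z$ uniformly near $z^0$ and $\gamma$ supported in $J$. Moreover:*

*(i) $\mathcal H\gamma$ satisfies the support conditions of $V(I)$, and the other terms are supported in $I$;*

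*(ii) $\mathcal Z_1$ and $\mathcal Z_2$ have order zero;*

*(iii) each coefficient of $\mathcal E$ is a sum of terms containing a translate of a component of $P(z)$, or of one of its derivatives, as a factor.*

*Proof.* Call the interval $J-k_0+k$ *position* $k$. Fix $\iota$, and start from $\beta^{(l)}$, where $\beta$ is supported at position $k_0$. We subtract elements of the range of $L_z$ according to two rules.

1. A term at a position $k>j_\iota+N$ is removed by (1.2), with the matrices taken along $z$. This creates terms only at positions $k-d,\dots,k-1$.
2. A term $c\beta^{(i)}$ with $i\ge1$ at a position $k<j_\iota$ is treated by subtracting $L_z(y,0)$, where $y=c\beta^{(i-1)}$ at that position. This lowers the order at position $k$ and creates further terms only at positions $k+1,\dots,k+d$.

Both rules respect (i). Since $N\ge d$, neither jumps over the positions $j_\iota,\dots,j_\iota+N$. After finitely many steps, all remaining terms outside these positions have order zero in $\beta$. By Leibniz's rule, the terms at these positions can be written in the form $(c\beta)^{(i)}$. So far nothing depends on $q$.

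Now put $\beta=\vartheta_\iota^q\gamma$. The terms of order zero are of the form required for $\mathcal Z_\iota$. For each remaining term, apply the operator identity (2.1) to $c\gamma$. By (2.5), the discrepancy has property (iii). Adding the results for $\iota=1,2$ gives (3.1). □

We next separate low and high frequencies without enlarging supports. Cover $I$ by finitely many intervals $J$ as in Lemma 3.4. Do this so that there is a smooth partition of unity $(\chi_J)$ on $I$ in which the support of $\chi_J$ stays in $J$ under small translations in one direction.

According to that direction, choose a smooth kernel $\varrho$ supported in $[0,1]$ or $[-1,0]$, with integral one and vanishing moments of orders $1,\dots,l-1$. The Dirac measure minus $\varrho$ is then the $l$th derivative of a bounded function $\zeta$ supported in the same interval. Put $\varrho_\lambda(t)=\lambda\varrho(\lambda t)$, and define $\zeta_\lambda$ likewise. For $g\in Y^s(I)$ and large $\lambda$,

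$$g=S_\lambda g+\sum_J\beta_J^{(l)},\qquad S_\lambda g=\sum_J\varrho_\lambda*(\chi_Jg),\qquad\beta_J=\lambda^{-l}\zeta_\lambda*(\chi_Jg). \tag{3.2}$$

Here $S_\lambda g\in Y(I)$ and $\operatorname{supp}\beta_J\subset J$. The usual mollifier estimates hold:

$$\|S_\lambda g\|_i\le C\lambda^{i-i'}\|g\|_{i'}\quad(i\ge i'),\qquad\|g-S_\lambda g\|_1\le C\lambda^{1-l}\|g\|_l. \tag{3.3}$$

With $c_0$ from (1.4) and $\nu$ from Lemma 3.3, fix

$$l=4c_0(\nu+1).$$

Fix an even $q$ for which Lemma 3.4 holds for all $J$ of the cover. Let $m\ge l$ bound the orders of all derivatives of $z$, $\gamma$ and $P(z)$ occurring in $\vartheta_\iota,\mathcal H,\mathcal Z_\iota,\mathcal E$. Finally put

$$\alpha=8m+10,\qquad s=3\alpha+2,\qquad|g|_\mu=\max_{0\le i\le s}\mu^{-i}\|g^{(i)}\|_0 .$$

**LEMMA 3.5.** *There is an integer $\kappa\ge\nu+1$ with the following property. Let $\varepsilon$ be small, let $\mu\ge\varepsilon^{-\kappa}$, and let $z$ be any pair with*

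$$\|z-z^0\|_{m+1}\le\varepsilon^{1/2},\qquad\|z-z^0\|_{m+1+i}\le\mu^i\ \ (1\le i\le s),\qquad\max_\iota|\Theta_\iota[z]|\ge\varepsilon^\nu\text{ on }I_0. \tag{3.4}$$

*Then there is a linear map $R:Y^s(I)\to V^{s-m}(I)$ with*

$$\|Rg\|_i\le\mu^{i+m+1}|g|_\mu\quad(0\le i\le s-m), \tag{3.5}$$

$$\|L_zRg-g\|_0\le\mu^{m+1}\|P(z)\|_m\,|g|_\mu. \tag{3.6}$$

*Proof.* Take $\kappa=\max\{c_s,\ q\nu(s+1)\}$. Use (3.2) with $\lambda=\varepsilon^{-1/(4c_0)}$. On each $J$ put $\Gamma=\vartheta_1^q+\vartheta_2^q$ and $\gamma_J=\beta_J/\Gamma$. Define

$$R_0g=GS_\lambda g+\sum_J\mathcal H\gamma_J,\qquad Fg=(L-L_z)GS_\lambda g+\sum_{J,\iota}\mathcal Z_\iota(\vartheta_\iota^{q-1}\gamma_J).$$

Then $F$ maps $Y^s(I)$ into itself, and (3.1) gives

$$L_zR_0g=g-Fg-\sum_J\mathcal E\gamma_J. \tag{3.7}$$

The norm $|\cdot|_\mu$ is submultiplicative up to a constant. By (3.4) and the chain rule, every coefficient $c$ occurring here is bounded and satisfies $\|c^{(i)}\|_0\le C\mu^{i-1}$ for $1\le i\le s$. In particular, the coefficients of $L-L_z$, an operator of order zero, have $|\cdot|_\mu$-norm $O(\varepsilon^{1/2})$. By (1.4) and (3.3),

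$$|GS_\lambda g|_\mu\le C\big(\lambda^{c_0}+\mu^{-1}\lambda^{c_s}\big)\|g\|_0\le C\varepsilon^{-1/4}|g|_\mu .$$

So the first term of $Fg$ has norm at most $C\varepsilon^{1/4}|g|_\mu$.

Next, $\Gamma\ge\varepsilon^{q\nu}$ and $|\vartheta_\iota^{q-1}/\Gamma|\le\varepsilon^{-\nu}$ pointwise. For $1\le i\le s$, the $i$th derivatives of $1/\Gamma$ and of $\vartheta_\iota^{q-1}/\Gamma$ are bounded by $C\varepsilon^{-q\nu(s+1)}\mu^{i-1}\le C\mu^i$. Hence

$$|1/\Gamma|_\mu\le C\varepsilon^{-q\nu},\qquad|\vartheta_\iota^{q-1}/\Gamma|_\mu\le C\varepsilon^{-\nu}.$$

On the other hand,

$$|\beta_J|_\mu\le C\lambda^{-l}|g|_\mu=C\varepsilon^{\nu+1}|g|_\mu .$$

Since the $\mathcal Z_\iota$ have order zero, the second term of $Fg$ has norm at most $C\varepsilon|g|_\mu$.

Thus $|Fg|_\mu\le\frac12|g|_\mu$, and we may put $R=R_0(\mathrm{Id}-F)^{-1}$. The same estimates give

$$\|R_0g\|_i\le C\varepsilon^{-q\nu}\mu^{i+m}|g|_\mu,\qquad\|\mathcal E\gamma_J\|_0\le C\varepsilon^{-q\nu}\mu^m\|P(z)\|_m|g|_\mu .$$

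As $C\varepsilon^{-q\nu}\le\mu$ for small $\varepsilon$, these bounds and (3.7) imply (3.5) and (3.6). □

*Proof of Theorem 3.1.* Apply Lemma 3.3 with $s+m+1$ in place of $s$ and with $M=\alpha\kappa+1$. This fixes $s_0$, which we take at least $s+m+1$, and gives $z_*$ with $\|z_*-z^0\|_{s+m+1}\le C\varepsilon$.

Apply the construction (3.2), with $s-m$ in place of $l$, to $y$ on $[t_0,t_1-d]$ and to $w$ on $I$. This gives smoothing operators $\tilde S_\mu:V^{s-m}(I)\to V(I)$ which satisfy the corresponding estimates (3.3). Define

$$\mu_0=\varepsilon^{-\kappa},\qquad\mu_{j+1}=\mu_j^{3/2},\qquad z_0=z_*,\qquad z_{j+1}=z_j-\tilde S_{\mu_{j+1}}R_jP(z_j),$$

where $R_j$ is the operator of Lemma 3.5 for $(z_j,\mu_j)$. All defects $P(z_j)$ lie in $Y^s(I)$. We prove by induction that $(z_j,\mu_j)$ satisfies (3.4) and

$$|P(z_j)|_{\mu_j}\le\mu_j^{-\alpha}. \tag{3.8}$$

For $j=0$ this follows from Lemma 3.3.

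Assume it up to $j$, and write $\mu=\mu_j$, $h=R_jP(z_j)$ and $\tilde h=\tilde S_{\mu_{j+1}}h$. By (3.5), $\|h\|_i\le\mu^{i+m+1-\alpha}$ for $i\le s-m$. Each of the next $2m+1$ derivatives of $\tilde h$ costs a factor $\mu^{3/2}$. Therefore

$$\|\tilde h\|_i\le\mu^{i+2m+2-\alpha},\qquad0\le i\le s+m+1. \tag{3.9}$$

Summing these estimates over the steps made so far gives

$$\|z_{j+1}-z_*\|_{m+1+i}\le\mu_0^{-1}\mu^i\le\varepsilon^{\nu+1}\mu^i,\qquad0\le i\le s. \tag{3.10}$$

Hence $z_{j+1}$ satisfies (3.4) already with $\mu$, and so also with $\mu_{j+1}$. The chain rule gives $\|P(z_{j+1})\|_s\le C\mu^s$, that is,

$$\mu_{j+1}^{-s}\|P(z_{j+1})\|_s\le C\mu^{-s/2}=C\mu^{-3\alpha/2-1}.$$

Taylor's formula gives, in the uniform norm,

$$P(z_{j+1})=\big(P(z_j)-L_{z_j}h\big)+L_{z_j}(h-\tilde h)+O(\|\tilde h\|_0^2).$$

The first term is at most $\mu^{2m+1-2\alpha}$, by (3.6) and (3.8). Since $s-m\ge2\alpha$, the second is at most

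$$C\mu^{\frac32(1-s+m)}\mu^{s+1-\alpha}\le C\mu^{m+5/2-2\alpha}.$$

The third is at most $C\mu^{4m+4-2\alpha}$, by (3.9). By the choice of $\alpha$,

$$\|P(z_{j+1})\|_0\le C\mu^{-3\alpha/2-1}.$$

The interpolation inequality $|g|_{\mu'}\le C(\|g\|_0+\mu'^{-s}\|g\|_s)$, with $\mu'=\mu_{j+1}$, now yields (3.8) for $j+1$. No constant depends on $j$, so one choice of $\delta$ serves for all steps.

By (3.9), the corrections $z_j-z_*$ converge in $V^{m+1}(I)$. By (3.8), the limit of $z_j$ is a process. By (3.10), its distance from $z_*$ is at most $\varepsilon^{\nu+1}\le\varepsilon^2$. Together with Lemma 3.3 this proves the theorem. □

*Remark 3.1.* The last iteration is of Nash–Moser type [18], with an approximate inverse in the sense of Zehnder [23]; see [3] for an earlier use of Nash–Moser theory in control. Passing to a more favorable nearby trajectory is in the spirit of Coron's return method [9]. Here, however, that trajectory is at first known only up to an error $O(\varepsilon^M)$. This is why all bounds have to be polynomial in $1/\varepsilon$.

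*Remark 3.2.* Analyticity of $z^0$ was used only in Proposition 1.3. Theorem 3.1 remains true for a smooth $z^0$ if the conclusion of that proposition is added to the hypotheses.

## 4. Exact attainability near an equilibrium

Let $f(0)=0$, and let

$$\dot x(t)=\sum_{j=0}^dA_jx(t-j)+Bu(t) \tag{4.1}$$

be the linear part of (1). Fix $1\le p<\infty$. The attainable subspace $\mathcal A\subset W^{1,p}([-d,0],\mathbb R^n)$ at time $t_1>d$ consists of the final functions which (4.1) reaches from $x_0=0$ with controls in $L_p$.

**THEOREM 4.1.** *For given matrices $A_0,\dots,A_d,B$, the following statements are equivalent.*

*(a) $\mathcal A$ is dense for some $t_1>d$.*

*(b) $\operatorname{rank}[A_d,B]=n$, and $\operatorname{rank}\big[\lambda I-\sum_jA_je^{-j\lambda},\,B\big]=n$ for all $\lambda\in\mathbb C$.*

*(c) For every $f$ analytic near $0$, with $f(0)=0$ and linear part (4.1), there are $T,\delta,C>0$ such that every continuous initial function $\varphi$ with $\|\varphi\|_0\le\delta$ is steered to $x_T=0$ by a $C^1$ control with $\|u\|_1\le C\|\varphi\|_0$.*

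*(d) For every polynomial $f$ of degree at most two, with $f(0)=0$ and linear part (4.1), every sufficiently small continuous initial function is steered to the zero function in finite time by some bounded control.*

*If these statements hold, targets other than zero can be attained as well. For each $f$ as in (c) there are $s_0,T,\delta,C$ with the following property. Let $z^+=(x^+,u^+)$ be a process of class $C^{s_0+1}$ on $[T-1,T]$, and suppose $\eta=\|\varphi\|_0+\|z^+\|_{s_0+1}\le\delta$. Then $\varphi$ is steered to $x_T=x_T^+$ by a $C^1$ control with $\|u\|_1\le C\eta$.*

We first verify (H2).

**LEMMA 4.2.** *If (b) holds, (4.1) has no abnormal multiplier on any sufficiently long interval.*

*Proof.* Consider the $n\times n$ minors of

$$\Lambda(\lambda,\zeta)=\Big[\lambda I-\sum_jA_j\zeta^j,\,-B\Big].$$

One of them is monic in $\lambda$. So their greatest common divisor $\gamma$ in $\mathbb R[\lambda,\zeta]$ can be taken monic in $\lambda$, of degree $k$ say. By (b), the entire function $\gamma(\lambda,e^{-\lambda})$ has no zeros. Being of exponential type, it equals $e^{c\lambda+c'}$. It is also asymptotic to $\lambda^k$ as $\lambda\to+\infty$. Hence $k=0$ and $\gamma=1$.

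By Gauss's lemma, the minors generate the unit ideal of $\mathbb R(\lambda)[\zeta]$. Clearing denominators and using Cramer's rule, we find a polynomial matrix $H(\lambda,\zeta)$ and a polynomial $\pi(\lambda)\ne0$ with $\Lambda H=\pi I$. Interpret $\lambda$ as differentiation and $\zeta$ as the unit delay.

Let $\psi$ annihilate $LV([0,\tau])$, and suppose that $\tau'=\tau-d-\deg_\zeta H>d+1$. Since $H$ maps $Y([0,\tau'])$ into $V([0,\tau])$, we have $\pi(-d/dt)\psi=0$ on $(0,\tau')$. There $\psi$ is an exponential polynomial. This exponential polynomial satisfies (1.1) on an interval, hence on $\mathbb R$.

If it contained an exponential $e^{-\lambda t}$, the leading coefficient of the accompanying polynomial would give a nonzero left null vector of $\Lambda(\lambda,e^{-\lambda})$. This contradicts (b). Thus $\psi=0$ on $(0,\tau')$, and Lemma 1.1 gives $\psi=0$. □

*Proof of Theorem 4.1.* *(b) implies (c) and the final assertion.* By Lemma 4.2, Theorem 3.1 applies to $z^0=0$ on an interval $I$ of sufficiently large length. Its constants are invariant under translation of $I$. We may therefore take $t_0=(s_0+2)d$ and put $T=t_1$.

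Let $x^-$ be the solution with initial function $\varphi$ and zero control. It gains one derivative on each successive interval of length $d$. For small $\varphi$, its $C^{s_0+1}$ norm on $[t_0-d,t_0+1]$ is therefore at most $C\|\varphi\|_0$.

Cut $x^-$ off to zero within $[t_0+\frac12,t_0+1]$. Cut $x^+$ and $u^+$ off towards the past, within $[T-d-1,T-d-\frac12]$ and $[T-1,T-\frac12]$ respectively. The sum is a pair $z$ with $\|z\|_{s_0+1}\le C\eta$, whose defect vanishes near both ends of $I$. Theorem 3.1 corrects it to a process from $x^-_{t_0}$ to $x_T^+$ with $\|u\|_1\le C\eta$. Extend this control by zero to $[0,t_0]$. The choice $z^+=0$ gives (c), and (c) clearly implies (d).

*(b) implies (a).* Take $I=[0,t_1]$ long enough for Proposition 1.3. Given a smooth target $\varphi_1$, choose a smooth $x$ with $x_{t_1}=\varphi_1$ which vanishes for $t\le1$. Put $g=L(x,0)$. Let $0\le\chi\le1$ be smooth, equal to $1$ near $t_1$, and zero for $t\le t_1-\rho$.

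Then $(x,0)-G((1-\chi)g)$ solves (4.1) with the additional forcing $\chi g$, and its final function is $\varphi_1$. Dropping the forcing changes the final function by $O(\rho^{1/p})$ in $W^{1,p}$. Since smooth targets are dense, (a) follows.

*If (b) fails, so do (a) and (d).* Suppose first that $c^*[\lambda I-\sum_jA_je^{-j\lambda},B]=0$ with $0\ne c\in\mathbb C^n$. The nonzero continuous functional

$$\ell(\varphi)=c^*\Big(\varphi(0)+\sum_jA_j\int_{-j}^0e^{-\lambda(s+j)}\varphi(s)\,ds\Big)$$

satisfies $\frac d{dt}\ell(x_t)=\lambda\ell(x_t)$ along every process of (4.1). So $\ell$ vanishes on $\mathcal A$, and (4.1) cannot steer any $\varphi$ with $\ell(\varphi)\ne0$ to zero.

Suppose next that $c^*[A_d,B]=0$ for a real unit vector $c$. Then $\mathcal A$ lies in the proper closed subspace defined by

$$c^*\Big(\dot\varphi(s)-\sum_{j<d}A_j\varphi(s-j)\Big)=0\quad\text{a.e. on }[-1,0].$$

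Now add the term $c\,|x(t-d)|^2$ to the right side of (4.1). If $x_T=0$ with $T>0$, then

$$0=c^*\dot x(t)=|x(t-d)|^2\quad\text{for a.e. }t\in[\max(T-1,0),T].$$

So the state was already zero at time $\max(T-1,0)$. By repetition, $\varphi=0$. Thus no nonzero initial function can be steered to zero. □

*Example 4.1.* Identify $\mathbb C$ with $\mathbb R^2$, and consider the system with $n=4$, $r=2$

$$\dot x_1(t)=x_1(t-1)+x_2(t)+x_2(t)u(t),\qquad\dot x_2(t)=u(t),\qquad x_1,x_2,u\in\mathbb C .$$

Its linear part satisfies (b). Since $r<n$, the subspace $\mathcal A$ is dense and not closed for long horizons.

Every point $(x_1,x_2,u)=(-c,c,0)$ is an equilibrium. Let $\lambda=e^{-\lambda}$ and $c=-1/\lambda$. Then the row $(\lambda,1)$ is a left null vector of the second matrix in (b), formed at that equilibrium. The roots $\lambda$ are unbounded, so equilibria with an uncontrollable linearized mode accumulate at the origin. Nevertheless, by Theorem 4.1, any two of them that are sufficiently small can be joined exactly in a fixed time.

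The regularity of $f$ is essential.

**PROPOSITION 4.3.** *For every integer $s\ge1$ there is a system (1) of class $C^s$, with $d=r=1$ and $f(0)=0$, which satisfies (b) and has the following property. The only process with a bounded control which leads from a smooth initial function to the zero function is the zero process.*

*Proof.* Choose $\phi\in C^s(\mathbb R)$ with $\phi(0)=\phi'(0)=0$ which is of class $C^{s+1}$ on no interval. With $n=s+3$, consider

$$\dot x_1(t)=x_2(t-1)+\phi(x_1(t-1)),\qquad\dot x_j(t)=x_{j+1}(t-1)\ \ (1<j<n),\qquad\dot x_n=u .$$

Condition (b) holds. Let the initial function be smooth. Between consecutive integers, $x_j$ is of class $C^{n-j}$ for $j\ge2$. In particular $x_2$, and by the method of steps also $x_1$, is of class $C^{s+1}$ there.

Suppose $x_T=0$ with $T>0$. On $J=[\max(T-2,-1),T-1]$, the equations give $x_2=-\phi(x_1)$ and $x_3=\dots=x_n=0$. If $\dot x_1\ne0$ at a noninteger interior point of $J$, then $\phi=-x_2\circ x_1^{-1}$ is of class $C^{s+1}$ on an interval, which is excluded. So $x_1$ is constant on $J$ and equals $x_1(T-1)=0$. Hence $x=0$ on $J$. Repeating the argument gives $x=0$ on $[-1,T]$ and $u=0$. □

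The linear part of Theorem 4.1 is not new. Rank tests such as (b) for approximate controllability are due to Olbrot [19] and Manitius [17]. For exact null controllability of linear systems see [7], [20], and for the algebra behind Lemma 4.2 see [11]. Underwood–Young [22] and Chukwu [5] passed from the linear approximation to nonlinear equations under supplementary hypotheses. To our knowledge, the observation that null controllability of the linear part alone does not suffice also goes back to [22]. The new assertion is that density alone suffices for every analytic nonlinearity.

## 5. Optimal control towards a target function

*Problem 5.1.* Minimize

$$F_0(z)=\int_{t_0}^{t_1}f_0(x(t),u(t),t)\,dt$$

over the processes of (1) with $x_{t_0}=\varphi$ and $x_{t_1}=\varphi_1$. The controls take values in the open set $\Omega$. The function $f_0$ and its first derivatives with respect to $(x,u)$ are continuous.

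**THEOREM 5.1.** *Let $z^0=(x^0,u^0)$ be an analytic process which solves Problem 5.1 locally in the $C^1$ norm. Assume (H1) and (H2) with $b-a\ge T_f$. Then there is exactly one extendible distribution $\psi$ on $(t_0,t_1)$ such that*

$$-\dot\psi(t)=D_1f_0(x^0(t),u^0(t),t)^*+\sum_jA_j(t+j)^*\psi(t+j)\quad\text{on }(t_0,t_1-d),$$

$$D_2f_0(x^0(t),u^0(t),t)^*+B(t)^*\psi(t)=0\quad\text{on }(t_0,t_1).$$

*Proof.* Let $v\in V(I)$ with $Lv=0$. For small real $\theta$, the defect $P(z^0+\theta v)$ lies in $Y(I)$ and is $O(\theta^2)$ in every $C^s$ norm. Theorem 3.1 gives an admissible process $z^0+\theta v+O(\theta^2)$. By optimality, $DF_0(z^0)v=0$.

Hence $\psi=DF_0(z^0)\circ G$ satisfies $\psi\circ L=DF_0(z^0)$ on $V(I)$. This identity is equivalent to the two equations. Uniqueness holds because $L$ is onto. □

*Remark 5.1.* The multiplier of the cost equals one, and no closedness of $\mathcal A$ is assumed. The price is that $\psi$ is a distribution, rather than a function in $L_q$ as in [8, Thm. 3.1].

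*Remark 5.2.* Theorem 5.1 is false for $f$ of any finite order of differentiability. Take the system of Proposition 4.3 on a long interval, with $\varphi=\varphi_1=0$. The zero process is the only admissible one, so it is optimal for every cost. Lemma 3.2, applied to the linear part with $x_0$ included in $\xi$, provides $v=(y,w)\in\operatorname{Ker}L$ with $y\ne0$. Take $f_0=\langle y(t),x\rangle$. Evaluating an identity $\lambda_0DF_0(0)=\psi\circ L$ at $v$ gives $\lambda_0=0$, and Lemma 4.2 then gives $\psi=0$. So under the usual $C^1$ assumptions there is no general nonlinear maximum principle of this form, even a degenerate one with distribution multipliers.

We have not decided whether Theorem 4.1 holds for all $f$ of class $C^\infty$, or for incommensurate lags. The proof does not give the least possible time $T$. Theorem 5.1 does not cover nonsmooth optimal controls or active control constraints.
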